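# How Many Bivariate Conditions Does It Take to Identify a Causal Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much bivariate identifiability is needed to identify a causal graph with many variables? Peters, Mooij, Janzing and Schölkopf require it for every arrow and every admissible conditioning set. For each DAG we determine exactly which families of these conditions guarantee identifiability of an additive noise model. The smallest families have one member for each node and each nonempty antichain of its children. Exponentially many conditions remain necessary when all functions and densities are analytic and the densities are positive. A single failed condition can reverse every arrow of a complete DAG, and in the analytic case all arrows but one of a nearly complete DAG. If the competing graph has to meet conditions of its own, one condition per arrow is enough, and for complete DAGs this is optimal up to a factor of two.

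## 1 Introduction

An *additive noise model* (ANM) $Y=\varphi(X)+N$, with $N\perp\!\!\!\perp X$, can only in exceptional cases be rewritten as an ANM from $Y$ to $X$ [Hoyer et al., 2009, Zhang and Hyvärinen, 2009]. Peters et al. [2011] extend such statements to arbitrary DAGs. Their *Identifiable Functional Model Classes* (IFMOCs) require every arrow $j\to i$ to be irreversible given every set of non-descendants of $i$ that contains the other parents of $i$. Even for a directed path, these are exponentially many conditions.

The same quantifier defines restricted ANMs [Peters et al., 2014] and appears in recent work on location-scale noise [Xia et al., 2026]. Little is known about how much of it is needed. Peters et al. [2014] show with three variables that conditioning cannot be dropped altogether. Huang and Zhou [2025] orient a Markov equivalence class one edge at a time, but assume a restricted ANM. For faithful models with Gaussian noise that are additive in the parents, Rothenhäusler et al. [2018] prove that equivalent graphs are linked by reversals of covered linear arrows. (An arrow is covered if its endpoints have the same other parents.) One might therefore hope that in general few conditions matter, and that a failed condition affects only nearby arrows. Peters et al. [2011] list such partial violations as future work.

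We show that both hopes are false, and we determine which conditions can be dropped. To our knowledge, these are the first lower bounds on the number of conditions.

Section 2 states the results and discusses their assumptions. Section 3 proves the theorems, using four lemmata whose proofs are in the appendix.

## 2 Identifiability Results

**Problem** *Given a DAG $\mathcal G$, find all families of bivariate conditions which guarantee that $\mathcal G$ can be recovered from the joint distribution.*

### 2.1 Graphs and Functional Models

Let $\mathcal G$ be a DAG on $\mathbf V$, with $d=\#\mathbf V$. We write $\mathbf{PA}_i$, $\mathbf{CH}_i$ and $\mathbf{ND}_i$ for the parents, children and non-descendants of $i$, with $i\notin\mathbf{ND}_i$. A set is *ancestral* if it contains the parents of its members. It is an *antichain* if no member descends from another.

A *functional model* consists of equations $X_i=f_i(X_{\mathbf{PA}_i},N_i)$ with independent noise variables. Its distribution is assumed to have a density with respect to Lebesgue or counting measure. All models come from a fixed class. As in Peters et al. [2011], fixing all parents but one in $f_i$ must give a member of a set $\mathcal F_2$ of bivariate functions.

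For ANMs, $f_i=\varphi_i(X_{\mathbf{PA}_i})+N_i$ with measurable $\varphi_i$. Fixing all parents but one in $\varphi_i$ gives a *section*. An ANM is *smooth* if its functions and noise densities are $C^\infty$. It is *analytic* if they are real analytic and the noise densities are positive.

A pair $(X,Y)$ is *reversible* if there are $g\in\mathcal F_2$ and a noise variable $N$ such that $X$ given $Y=y$ has the law of $g(y,N)$ for almost every $y$.

**Definition 1**
- A *condition* of $\mathcal G$ is a triple $(j,i,\mathbf S)$ with $j\in\mathbf{PA}_i$ and $\mathbf{PA}_i\setminus\{j\}\subseteq\mathbf S\subseteq\mathbf{ND}_i\setminus\{j\}$.
- It *fails* if $(X_j,X_i)$ given $X_{\mathbf S}=x_{\mathbf S}$ is reversible for almost every $x_{\mathbf S}$. Otherwise it *holds*.
- A model is *minimal* if $X_i\not\perp\!\!\!\perp X_j\mid X_{\mathbf S}$ for every condition $(j,i,\mathbf S)$.
- A model with graph $\mathcal G$ is *identifiable* if every model in the class with the same distribution has a graph containing $\mathcal G$.

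The IFMOC assumption asks that all conditions hold, and it includes minimality [Peters et al., 2011, Definition 4 and Lemma 4]. Our positive results use the following assumption.

**Assumption 1** *The class consists of all ANMs, or the distribution has a strictly positive density with respect to a product measure.*

### 2.2 The Conditions Needed for Identifiability

**Definition 2** A pair $(j,\mathbf C)$ with $\emptyset\ne\mathbf C\subseteq\mathbf{CH}_j$ is *closed* if no node of $\mathbf C$ descends from a node of $\mathbf{CH}_j\setminus\mathbf C$. For such a pair let

$$\mathbf B=\Big(\mathbf{PA}_j\cup\mathbf C\cup\bigcup_{c\in\mathbf C}\mathbf{PA}_c\Big)\setminus\{j\}.$$

Let $\mathbf U$ be the set left after deleting $j$, the nodes of $\mathbf{CH}_j\setminus\mathbf C$, and the descendants of the latter. A condition $(j,i,\mathbf S)$ *covers* the pair if

$$\mathbf B\subseteq\mathbf S\cup\{i\}\subseteq\mathbf U.$$

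A condition covers at most one pair, since $\mathbf C=\mathbf{CH}_j\cap(\mathbf S\cup\{i\})$. Every closed pair can be covered: take $i\in\mathbf C$ without descendants in $\mathbf C$, and $\mathbf S=\mathbf B\setminus\{i\}$. The nodes of $\mathbf C$ without descendants in $\mathbf C$ form an antichain that determines $\mathbf C$, so the number of closed pairs is

$$n(\mathcal G)=\sum_{j\in\mathbf V}\#\{\text{nonempty antichains in }\mathbf{CH}_j\}.$$

**Theorem 1** *Let $\mathcal G$ be any DAG.*

*(i) Under Assumption 1, a minimal model with graph $\mathcal G$ is identifiable if every closed pair is covered by a condition that holds.*

*(ii) For every closed pair there is a minimal smooth ANM with graph $\mathcal G$ that is not identifiable, although all conditions that do not cover this pair hold.*

*Thus a family of conditions guarantees identifiability of minimal ANMs if and only if it covers all closed pairs. The least size of such a family is $n(\mathcal G)$.*

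**Example 1**
- A directed path has $2^{d-1}-1$ conditions, of which $d-1$ are needed.
- A complete DAG has $\binom d2$ conditions, and all are needed.
- A root with $d-1$ children and no further arrows needs $2^{d-1}-1$ conditions.

The densities used for part (ii) have gaps in their support. Reversible pairs with positive smooth densities are far more rigid [Zhang and Hyvärinen, 2009]. Our main lower bound shows that exponential growth survives this rigidity.

**Theorem 2** *For every $k\ge1$ there is a DAG on $5k+1$ nodes for which every family of conditions that guarantees identifiability of minimal analytic ANMs has at least $2^k$ members. This remains true if the competing models must be analytic.*

### 2.3 The Effect of One Failed Condition

**Example 2** Let

$$X_1=N_1,\qquad X_2=-\log(1+e^{X_1})+N_2,\qquad X_3=-\log\Big(1+\frac{e^{X_1}}{1+e^{-X_2}}\Big)+N_3,$$

with noise densities proportional to $e^{3n-e^n}(1+e^n)^{-2}$, $e^{2n}(1+e^n)^{-3}$ and $e^{3n-e^n}$. With $(u,y,v)=(e^{x_1},e^{x_2},e^{x_3})$, the joint density is proportional to

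$$u^3v^3y^2(1+y)^{-3}\exp\Big(-u-v-\frac{uvy}{1+y}\Big).$$

This is symmetric in $u$ and $v$, so the fully reversed graph fits too. Yet the conditions on both covered arrows, $1\to2$ and $2\to3$, hold by (R2) and (R3) of Lemma 3 below.

The phenomenon persists in large graphs. Note that a complete DAG has exactly one condition per arrow.

**Theorem 3**

*(i) Let $\mathcal G$ be the complete DAG with order $1,\dots,d$. For $a<b$, let $\mathcal G'$ be the complete DAG obtained by reversing the segment $a,\dots,b$. There are minimal smooth ANMs with graphs $\mathcal G$ and $\mathcal G'$ and the same distribution, in each of which only the condition on the arrow between $a$ and $b$ fails.*

*(ii) For every $d\ge5$ there is a minimal analytic ANM with $\binom d2-(d-4)$ arrows in which exactly one condition fails, and a second minimal analytic ANM with the same distribution in which all but one of these arrows are reversed.*

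For $a=1$ and $b=d$, part (i) reverses every arrow.

### 2.4 Uniqueness Within a Class

Identifiability in the sense of Definition 1 is what allows a second fitting graph to refute the assumptions. This is how Peters et al. [2011, Section 4] use their result. Their Theorem 2 is worded more weakly: two models that *both* satisfy the conditions and have the same distribution have the same graph. That statement needs far fewer conditions.

Let the *height* $h(v)$ be the length of a longest directed path starting at $v$. A *level pair* is a pair $(j,\mathbf C)$ with $\mathbf C=\{c\in\mathbf{CH}_j:h(c)\ge t\}\neq\emptyset$ for some $t$. Level pairs are closed, and their number is at most the number of arrows.

**Theorem 4**

*(i) Under Assumption 1, consider two minimal models with the same distribution. If in each of them every level pair is covered by a condition that holds, their graphs are equal.*

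*(ii) Choose a family $\mathcal T(\mathcal G)$ of conditions for every DAG on $d$ nodes. Suppose that two minimal ANMs with different graphs, each satisfying its own family, never have the same distribution. Then the average of $\#\mathcal T(\mathcal G)$ over the complete DAGs is at least $\frac12\binom d2$.*

### 2.5 Discussion of the Assumptions

**Null sets.** Peters et al. [2011] ask for irreversibility at one value $x_{\mathbf S}$. We ask for it on a non-null set, so that the choice of conditional distributions does not matter. For ANMs, a condition that holds in our sense holds in theirs. The lower bounds therefore apply to both readings.

**Faithfulness.** Like the IFMOC approach, we do not assume faithfulness. If only Markov equivalent graphs compete, one condition per arrow suffices (Section 3.1). The exponential lower bounds thus measure a cost of giving up faithfulness.

**Genericity.** All our counterexamples are finely tuned. They limit which hypotheses imply identifiability, and they do not contradict generic identifiability.

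## 3 Proofs

Primes refer to a second model with graph $\mathcal G'$. The first lemma refines the conditioning argument of Peters et al. [2011].

**Lemma 1** *Under Assumption 1, let a minimal model with graph $\mathcal G$ and a model with graph $\mathcal G'$ have the same distribution. Let $\mathbf A$ be ancestral in $\mathcal G$, and let $j\in\mathbf A$ satisfy $\mathbf{PA}'_j\subseteq\mathbf A\setminus\{j\}\subseteq\mathbf{ND}'_j$. If $\mathbf C=\mathbf{CH}_j\cap\mathbf A$ is nonempty, then $(j,\mathbf C)$ is closed and every condition covering it fails.*

The smooth examples are built from *blocks*, that is, random vectors $D\in\{0,\dots,5\}^{\mathbf V}$. Coordinates that we do not mention are zero.

- A block *fits* a DAG if it follows an integer-valued ANM with that graph. Constant functions and constant noise are allowed.
- A block *secures* $(l,i,\mathbf S)$ if $\operatorname{Var}(D_l\mid D_{\mathbf S},D_i)$ differs at two points $(s,y)$ and $(s,y')$ of positive probability.
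- The *copy block* of $l$ and $m$ has $D_l=D_m$ equal to a fair bit.

**Lemma 2** *Let $D^1,\dots,D^r$ be blocks, and let the variables $E_v$ have smooth densities supported in $(-\frac14,\frac14)$. Take all of these independent and put $X_v=\sum_t6^tD^t_v+E_v$. If all blocks fit $\mathcal G$, then $X$ follows a smooth ANM with graph $\mathcal G$. Every condition secured by some block holds. The model is minimal if the copy block of every arrow is included.*

The analytic examples use Gaussian noise, *log-gamma* noise with density $\propto e^{an-e^n}$ ($a>0$), and *log-beta* noise with density $\propto e^{an}(1+e^n)^{-c}$ ($0<a<c$). The next lemma rests on the differentiation argument of Hoyer et al. [2009]. Case (R1) is a version of a result of Zhang and Hyvärinen [2009].

**Lemma 3** *Let $Y=\varphi(X)+N$, where $X$ has a positive continuous density, $\varphi$ is analytic and nonconstant, and $N\perp\!\!\!\perp X$ is of one of these three types. The pair is not reversible as an ANM in any of the following cases.*

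- **(R1)** *$\varphi'$ has a zero.*
- **(R2)** *$N$ is log-beta, and $p_X(x)=O(e^{-Kx})$ as $x\to+\infty$ for every $K$.*
- **(R3)** *$N$ is log-gamma and $\varphi$ is bounded.*
- **(R4)** *$N$ is log-gamma, $e^{-\varphi(x)}=1+te^x$ with $t>0$, and there is no $y$ for which $e^X$ given $Y=y$ is gamma distributed.*
- **(R5)** *$p(x\mid y)\propto e^x(1+w_0e^x)^{-b}(1+w(y)e^x)^{-c}$, with $b,c,w_0>0$ and $w$ positive and differentiable.*

We write densities of positive variables up to constants and with respect to $\prod dt/t$, so they are Lebesgue densities of the logarithms. A variable can be *removed* if it equals a function of the others times noise independent of them. Removing it leaves the marginal density of the others. If all variables can be removed in turn, the logarithms follow an ANM in the opposite order. Put

$$\tau=\frac{\zeta y}{1+y},\qquad \omega_c(\zeta,y)=\zeta y^2(1+y)^{-c}.$$

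The following rules are instances of the classical beta and gamma integrals.

**Lemma 4** *Let $r,s$ be positive functions of the other variables. Suppose a density depends on $t$, or on $(\zeta,y)$, only through one of the factors below. Then these variables can be removed as shown. The logarithm of the noise is log-gamma in (E1) and log-beta otherwise.*

| | factor | equations | factor left |
|---|---|---|---|
| (E1) | $t^ae^{-st}$, $a>0$ | $t=N/s$ | $s^{-a}$ |
| (E2) | $t(r+st)^{-c}$, $c>1$ | $t=Nr/s$ | $r^{1-c}s^{-1}$ |
| (E3) | $\omega_c(\zeta,y)(r+s\tau)^{-c}$, $c>2$ | first $y=Nr/(r+s\zeta)$, then $\zeta=\tilde Nr/s$ | $r^{1-c}s^{-1}$ |

We use three further facts about the analytic examples.

First, adding to a coordinate a function of earlier coordinates preserves an ANM, its order and its noise. This change of variables has Jacobian one.

Second, for $\mathbf O\subseteq\mathbf V$,

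$$p(x_{\mathbf O})=\mathbb E\prod_{v\in\mathbf O}p_{N_v}\big(x_v-\varphi_v(\tilde X_{\mathbf{PA}_v})\big),\tag{1}$$

where $\tilde X_{\mathbf O}=x_{\mathbf O}$ and the other coordinates of $\tilde X$ follow their equations. Our noise densities are bounded, so all marginal densities are positive and continuous. Hence Lemma 3 applies to $(X_j,X_i)$ given $x_{\mathbf S}$, with $\varphi$ the corresponding section.

Third, by positivity, a model whose sections are all nonconstant is minimal.

### 3.1 Proof of Theorem 1

**(i)** Let a model with graph $\mathcal G'$ have the same distribution, and let $\sigma$ be a topological order of $\mathcal G'$. Suppose some node is preceded in $\sigma$ by one of its $\mathcal G$-children, and let $j$ be the last such node. Let $\mathbf A$ consist of $j$ and its predecessors. By the choice of $j$, no arrow of $\mathcal G$ enters $\mathbf A$ from outside. By Lemma 1, every condition covering $(j,\mathbf{CH}_j\cap\mathbf A)$ fails, a contradiction.

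So $\sigma$ is a topological order of both graphs. Suppose $p\in\mathbf{PA}_i\setminus\mathbf{PA}'_i$. The second model makes $X_i$ independent of $X_p$ given the other predecessors of $i$, contrary to minimality. Hence $\mathcal G\subseteq\mathcal G'$.

*Remark.* If $\mathcal G'$ is Markov equivalent to $\mathcal G$, the nodes of $\mathbf C=\mathbf{CH}_j\cap\mathbf A$ are pairwise adjacent, since otherwise $\mathcal G'$ has a new immorality at $j$. Such a closed pair is determined by $j$ and the last node of $\mathbf C$. This proves the claim in Section 2.5.

**(ii)** Fix a closed pair $(j,\mathbf C)$. Let $\mathcal G'$ be the complete DAG whose order lists $\mathbf U$ topologically, then $j$, then the remaining nodes topologically. It reverses exactly the arrows from $j$ to $\mathbf C$.

Let $\alpha,\beta,\gamma$ be independent fair bits, and let $\theta$ be uniform on $\{0,1,2\}$. Define

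$$\lambda(0,0)=0,\quad\lambda(0,1)=3,\quad\lambda(1,0)=1,\quad\lambda(1,1)=2.$$

The variance of $\lambda(\alpha,\beta)$ is $9/4$ given $\alpha=0$ and $1/4$ given $\alpha=1$. Take the copy blocks of all arrows, and the following blocks.

1. For each arrow $l\to m$ that does not lead from $j$ to $\mathbf C$: $D_l=\theta$ and $D_m=1_{\theta=0}$.
2. For $i\in\mathbf C$ and $p\in\mathbf{PA}_j$: $D_p=D_j=\theta$ and $D_i=1_{\theta=0}$.
3. For distinct $i,c\in\mathbf C$: $(D_j,D_i,D_c)=(\lambda(\alpha,\beta),\alpha,\beta)$.
4. For distinct $i,c\in\mathbf C$ and $p\in\mathbf{PA}_c\setminus\{i,j\}$: $(D_j,D_i,D_p,D_c)=(\lambda(\alpha,\beta),\alpha,\gamma,\beta\oplus\gamma)$, where $\oplus$ is addition modulo 2.
5. For $i\in\mathbf C$ and each directed path $j\to c\to\dots\to s$ with $c\notin\mathbf C$ (possibly $s=c$): $D_j=2\alpha+\beta$, $D_i=\alpha$ and $D_c=\dots=D_s=1_{D_j=0}$.

All blocks fit $\mathcal G$, because each coordinate is either independent noise or a function of its parents. They also fit $\mathcal G'$. In the copy blocks and in types 1 and 2, the earliest of the listed coordinates determines the others. In types 3 and 4, the coordinates other than $D_j$ are independent bits that precede and determine $D_j$. In type 5, use $D_j=2D_i+\beta$. Lemma 2 thus gives a minimal smooth ANM with graph $\mathcal G$ that is not identifiable.

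Now take a condition that does not cover $(j,\mathbf C)$. Unless its arrow leads from $j$ to $\mathbf C$, type 1 secures it, with variances $0$ and $1/4$. Otherwise it is $(j,i,\mathbf S)$ with $i\in\mathbf C$, and one of four cases occurs.

- $\mathbf S$ omits a parent of $j$. Type 2 secures the condition.
- $\mathbf S$ omits some $c\in\mathbf C\setminus\{i\}$. Type 3 secures it.
- $\mathbf S$ omits a parent $p\notin\{i,j\}$ of some $c\in\mathbf C$. Then $c\ne i$. Type 4 secures the condition, since $\beta\oplus\gamma$ is independent of $(\alpha,\beta)$.
- $\mathbf S$ contains some $s\notin\mathbf U$. Type 5 secures it: given $D_s=0$, the variable $D_j$ is uniform on $\{1\}$ or on $\{2,3\}$, according to $D_i$. □

### 3.2 Proof of Theorem 2

**The graph.** The nodes are $X_0$ and $Z_c,T_c,Y_c,L_{c,1},L_{c,2}$ for $c=1,\dots,k$. The node $X_0$ is a parent of all others. Each $Z_l$ is a parent of all $T_c$, $Y_c$, $L_{c,1}$ and $L_{c,2}$. Finally, $T_c\to Y_c$, and both $T_c$ and $Y_c$ are parents of the leaves $L_{c,1}$ and $L_{c,2}$.

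For each $c$, declare one of the two leaves *active* and call it $V_c$. Call the other $W_c$. For each of these $2^k$ choices we construct a minimal analytic ANM that is not identifiable and satisfies the following property:

$$\text{if }(j,i,\mathbf S)\text{ fails, the leaves in }\mathbf S\cup\{i\}\text{ are exactly the active ones.}\tag{2}$$

A family that guarantees identifiability must contain a failing condition of each model. By (2), no condition fails in two of them, and the theorem follows.

**Two orders.** Put $a_c=k+c+1$ and $\tau_c=\zeta_cy_c/(1+y_c)$, and consider

$$q=u^{2k+1}e^{-u}\prod_{c=1}^k z_c\,\omega_{a_c}(\zeta_c,y_c)\,v_c^{a_c}\,e^{-v_c(1+uz_c+u\tau_c)}.$$

Remove all $v_c$ by (E1), which leaves factors $(1+uz_c+u\tau_c)^{-a_c}$. Remove all $y_c,\zeta_c$ by (E3), which leaves $(1+uz_c)^{1-a_c}u^{-1}$. Remove all $z_c$ by (E2). What remains is $ue^{-u}$.

Alternatively, remove $u$ first by (E1). This leaves the factor

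$$\Big(1+\sum_cv_c(z_c+\tau_c)\Big)^{-a_k}.$$

Rule (E3) removes $y_k,\zeta_k$, contributes $v_k^{-1}$ and changes the exponent to $-a_{k-1}$. Continue down to $y_1,\zeta_1$, after which the exponent is $-(k+1)$. Then remove $z_k,\dots,z_1$ by (E2). What remains is $\prod_cv_c^{a_c-2}e^{-v_c}$, a product of gamma densities.

In both resulting orders, all $z_l$ precede $\zeta_c$, which precedes $y_c$. Both orders therefore give analytic ANMs for

$$X_0=\log u,\quad Z_c=\log z_c,\quad T_c=\log\zeta_c+Q,\quad Y_c=\log y_c+T_c^2,\quad V_c=\log v_c,$$

where $Q=\sum_lZ_l^2$. To both models append

$$W_c=X_0+\sum_{P\in\mathbf{PA}_{W_c}}\cos P+N_{W_c},$$

with standard Gaussian noise. The first model has log-gamma $X_0$ and

$$\begin{aligned}
Z_c&=-X_0+N_{Z_c}, &T_c&=Q+\log(e^{-X_0}+e^{Z_c})+N_{T_c},\\
Y_c&=T_c^2-\log\Big(1+\frac{u\zeta_c}{1+uz_c}\Big)+N_{Y_c},\quad &V_c&=-\log(1+uz_c+u\tau_c)+N_{V_c},
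\end{aligned}$$

where $\zeta_c=e^{T_c-Q}$ and $y_c=e^{Y_c-T_c^2}$. The noise of $V_c$ is log-gamma and the other three are log-beta. This model has the stated graph, and all its sections are nonconstant. It is not identifiable, since $V_c$ precedes $X_0$ in the second model.

**Arrows other than $X_0\to V_c$.** All their conditions hold.

- For arrows into $W_c$, the sections are $\cos x$ or $x+\cos x$ up to a constant. Use (R1).
- For $Z_l\to T_c$ and $T_c\to Y_c$, the section tends to $+\infty$ at both ends. Use (R1).
- For $Z_l\to Y_c$, for $T_c\to V_c$, and for $Z_l\to V_c$ with $l\ne c$, the section has the same finite limit at both ends. Use (R1).
- For $Z_c\to V_c$, the section is $-\log(1+u(e^x+Ke^{-x^2}))$, where $K$ depends on the other parents. On a nonempty open set of their values, $K>4$. There the derivative changes sign on $[0,1]$. Use (R1).
- For $Y_c\to V_c$, use (R3), since $0<\tau_c<\zeta_c$.
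- For the arrows from $X_0$ to $Z_c$, $T_c$ and $Y_c$, formula (1) bounds $p(x_0\mid x_{\mathbf S})$ by a multiple of $e^{x_0-e^{x_0}}$. Use (R2).

**The arrows $X_0\to V_c$.** Let $\mathbf O=\mathbf S\cup\{V_c\}$, and note that $\mathbf O$ contains all $Z_l$. Suppose that $\mathbf O$ contains an inactive leaf or omits an active one. By (R4), it suffices to show that $u$ given $x_{\mathbf O}$ is never gamma distributed.

If some $W_l\in\mathbf O$, its factor in (1) gives $p(x_0\mid x_{\mathbf O})=O(e^{-x_0^2/4})$. A log-gamma density decays only exponentially as $x_0\to-\infty$, which settles this case.

Otherwise the inactive leaves integrate out, and

$$p(x_0\mid x_{\mathbf O})\propto u^{2k+1}e^{-u}\prod_lH_l(u).$$

Here $H_l(u)$ is the integral of

$$\big[\omega_{a_l}(\zeta_l,y_l)\,v_l^{a_l}e^{-v_l}\big]\,e^{-uv_l(z_l+\tau_l)}$$

over those of $T_l,Y_l,V_l$ that are not in $\mathbf O$. There are two possibilities.

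1. At least one of $T_l,Y_l$ is in $\mathbf O$. Then the bracket is integrable over the omitted coordinates. For $T_l$ this follows from $\omega_{a_l}\le e^{T_l-Q+2Y_l-2T_l^2}$, and for $Y_l$ from $a_l>2$. So $H_l$ is the Laplace transform of a finite measure $m_l$, the image of the bracket under $v_l(z_l+\tau_l)$.
2. Neither is in $\mathbf O$. Integrating over $\zeta_l$ and then $y_l$ gives a multiple of $u^{-1}v_l^{a_l-1}e^{-v_l}e^{-uv_lz_l}$. So $uH_l(u)$ is the Laplace transform of a finite measure $m_l$, the image of $v_l^{a_l-1}e^{-v_l}$ under $v_lz_l$.

In both cases $m_l$ is nonzero, and it is not a point mass if $V_l\notin\mathbf O$. Some active leaf is omitted, so $m=m_1*\dots*m_k$ is not a point mass. With $\hat m$ its Laplace transform,

$$p(x_0\mid x_{\mathbf O})\propto u^ae^{-u}\hat m(u)$$

for some $a$. Suppose this were proportional to $u^{a'}e^{-bu}$. Letting $u\to0$ gives $a'=a$. Then $\hat m$ is an exponential function, so $m$ is a point mass, a contradiction. This proves (2). □

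### 3.3 Proof of Theorem 3

**(i)** Apply Lemma 2 to the copy blocks of all pairs and to the following blocks, with the notation of Section 3.1.

1. For $l<m$ not both in $[a,b]$: $(D_l,D_m)=(\theta,1_{\theta=0})$.
2. For $a\le l<m<b$: $(D_l,D_m,D_b)=(\lambda(\alpha,\beta),\alpha,\beta)$.
3. For $a<m<l\le b$: $(D_l,D_m,D_a)=(\lambda(\alpha,\beta),\alpha,\beta)$.
4. For $a<l<b$: $D_l$ is uniform on $\{0,\dots,5\}$, $D_a=\lfloor D_l/3\rfloor$ and $D_b=D_l\bmod2$.

Type 1 fits both graphs, which agree on $l\to m$. Types 2 and 3 fit both, since $l$ is first or last among the three nodes. Type 4 fits both, since $D_l-3D_a$ is independent of $D_a$, and $D_l-D_b$ is independent of $D_b$.

The condition on $l\to m$ is secured by type 1 in both graphs, by type 2 in $\mathcal G$, and by type 3 in $\mathcal G'$. In type 4, the values $(0,0),(0,1),(1,0)$ of $(D_a,D_b)$ leave $D_l$ uniform on $\{0,2\}$, $\{1\}$ and $\{4\}$, respectively. This secures $l\to b$ in $\mathcal G$ and $l\to a$ in $\mathcal G'$. Only the arrow between $a$ and $b$ remains, and its condition fails in both models by Theorem 1(i).

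**(ii)** Let $n=d-4$. Define $K_{-1}=K_0=1$ and $K_m=K_{m-1}+t_mK_{m-2}$. Thus $K_m$ is the sum of $\prod_{l\in I}t_l$ over all $I\subseteq\{1,\dots,m\}$ without consecutive elements. Negative powers of these polynomials occur in the graph inverted Dirichlet laws of Danielewska et al. [2023]. By the recursion, $K_m/K_{m-1}$ is strictly monotone in each of $t_1,\dots,t_m$. Put $\rho=K_{n-1}/K_n\in(0,1)$ and

$$q=t_1\cdots t_n\,K_n^{-4}\,u^4v^3\,\omega_3(\zeta,y)\,e^{-u-v-uv\rho\tau}.$$

*First order.* Remove $v$ by (E1), and $y,\zeta$ by (E3). This leaves $u^3e^{-u}\,t_1\cdots t_nK_n^{-3}K_{n-1}^{-1}$. Rule (E2) turns $t_mK_m^{-3}K_{m-1}^{-1}$ into $K_{m-1}^{-3}K_{m-2}^{-1}$, so we can remove $t_n,\dots,t_1$. The equations are

$$t_m=N_m\frac{K_{m-1}}{K_{m-2}},\qquad\zeta=\frac{N_\zeta}{u\rho},\qquad y=\frac{N_y}{1+u\rho\zeta},\qquad v=\frac{N_v}{1+u\rho\tau}.$$

*Second order.* Put $t_{n+1}=v\tau$. Removing $u$ turns $K_n^{-4}$ into $K_{n+1}^{-4}$. Let $J_m$ be the analogous polynomial in $t_m,\dots,t_{n+1}$. Then $J_1=K_{n+1}$, $J_{n+2}=J_{n+3}=1$ and $J_m=J_{m+1}+t_mJ_{m+2}$.

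Remove $t_1,\dots,t_n$ by (E2). Step $m$ has the equation $t_m=N'_mJ_{m+1}/J_{m+2}$ and leaves $J_{m+1}^{-3}J_{m+2}^{-1}$. The last step leaves $(1+v\tau)^{-3}$. Now (E3) removes $y,\zeta$ and leaves $v^2e^{-v}$.

*The graphs.* Since $\zeta$ precedes $y$ in both orders, we may use the coordinates

$$X_0=\log u,\quad X_m=\log t_m\ \ (1\le m\le n),\quad T=\log\zeta,\quad Y=\log y+T^2,\quad V=\log v.$$

The first graph has all arrows of the order $X_0,X_1,\dots,X_n,T,Y,V$, except the $n$ arrows $X_0\to X_m$. The second is complete, with order $V,T,Y,X_n,\dots,X_1,X_0$. All sections in both models are nonconstant. Every arrow of the first graph except $T\to Y$ is reversed.

*The conditions of the first model.* Let $1\le l\le n$. For the arrows $X_l\to X_m$, $X_l\to T$ and $X_l\to Y$, the density of $X_l$ given the child and $X_{\mathbf S}$ is proportional to

$$t_lK_{m-1}^{-1}K_m^{-3},\qquad t_lK_n^{-2}(K_n+u\zeta K_{n-1})^{-2},\qquad t_lK_n^{-1}(K_n+u\tau K_{n-1})^{-3},$$

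respectively. In the first case $\mathbf S$ may contain $X_0$, which is independent of $X_1,\dots,X_n$. In the other cases $\mathbf S$ is unique. Each expression contains two polynomials that are affine in $t_l$ with positive coefficients, and only the second involves the child. So (R5) applies.

For the arrows from $X_l$, $T$ and $Y$ to $V$, the sections are bounded and (R3) applies. For $T\to Y$, use (R1). For $X_0\to T$ and $X_0\to Y$, use (1) and (R2). Only the single condition on $X_0\to V$ remains, and it fails by Theorem 1(i). □

### 3.4 Proof of Theorem 4

**(i)** Let $\mathbf A$ be a smallest set that is ancestral in both graphs and outside of which every node has the same parents in both. Suppose $\mathbf A\ne\emptyset$. Call a node of $\mathbf A$ a *sink* of a graph if it has no child in $\mathbf A$ in that graph.

Suppose $v$ is a sink of both graphs. If $p$ were a parent of $v$ in only one graph, the other model would give $X_v\perp\!\!\!\perp X_p\mid X_{\mathbf A\setminus\{v,p\}}$, contrary to minimality. So $v$ has the same parents in both graphs and could be deleted from $\mathbf A$. Hence there is no common sink.

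Nodes outside $\mathbf A$ have the same height in both graphs. For $v\in\mathbf A$, let $e(v)$ be one plus the largest height of a child of $v$ outside $\mathbf A$, or zero if there is no such child. This number is also the same in both graphs.

Among all sinks of either graph, choose $j$ with least $e(j)$. By symmetry, let $j$ be a sink of $\mathcal G'$. Then $\mathbf C=\mathbf{CH}_j\cap\mathbf A$ is nonempty. In $\mathcal G$, every $c\in\mathbf C$ equals or is an ancestor of a sink $s$, so

$$h(c)\ge h(s)\ge e(s)\ge e(j).$$

The children of $j$ outside $\mathbf A$ have height less than $e(j)$. Thus $(j,\mathbf C)$ is a level pair of $\mathcal G$. By Lemma 1 all conditions covering it fail, a contradiction. So $\mathbf A=\emptyset$ and the graphs agree.

**(ii)** Consider all pairs consisting of a complete DAG and one of its arrows. Reversing the segment between the endpoints of the arrow is an involution on these pairs without fixed points. By Theorem 3(i), at least one of the two conditions in each orbit belongs to the family of its graph. □

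## 4 Conclusion and Future Work

For ANMs, the IFMOC conditions can be reduced to one per closed pair and no further. This number can be exponential, and analytic positive densities do not remove the exponential growth. One failed condition can leave every arrow of a complete DAG undetermined. Uniqueness among models that all satisfy the conditions needs at most one condition per arrow.

Three questions remain open. (1) Which conditions exactly are needed for analytic ANMs? Theorems 1 and 2 give $2^{\Theta(d)}$ in the worst case, but not the constant in the exponent. (2) Can the last arrow in Theorem 3(ii) be reversed as well? (3) Can the factor of two in Theorem 4 be closed?

## Appendix

**Proof of Lemma 1** Since $\mathbf A$ is ancestral, it contains no descendant of $\mathbf{CH}_j\setminus\mathbf C$. So the pair is closed and $\mathbf B\subseteq\mathbf A\setminus\{j\}\subseteq\mathbf U$.

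The set $\mathbf U\cup\{j\}$ is ancestral too. Its density is the product of the conditionals of its nodes, and only those of $j$ and of the nodes in $\mathbf C$ involve $x_j$. Therefore the law of $X_j$ given $X_{\mathbf O}$ is the same kernel $\kappa(\cdot\mid x_{\mathbf B})$ for all $\mathbf B\subseteq\mathbf O\subseteq\mathbf U$. This includes $\mathbf O=\mathbf S\cup\{i\}$ for any covering condition $(j,i,\mathbf S)$.

In the second model, $N'_j$ is independent of $X_{\mathbf A\setminus\{j\}}$. Hence

$$\kappa(\cdot\mid x_{\mathbf B})=\text{law of }f'_j(x_{\mathbf{PA}'_j},N'_j)\quad\text{for almost every }x_{\mathbf A\setminus\{j\}}.\tag{3}$$

For ANMs, (3) says that almost every $\kappa(\cdot\mid x_{\mathbf B})$ is a translate of the law of $N'_j$. The shift is a difference of lower medians, hence measurable. So the condition fails.

For a positive density, Fubini's theorem lets us fix the coordinates outside $\mathbf B$ so that (3) holds for almost every $x_{\mathbf B}$. If $i\notin\mathbf{PA}'_j$, then $\kappa$ does not depend on $x_i$, contrary to minimality. So $i\in\mathbf{PA}'_j$. For almost every $x_{\mathbf S}$, fixing the other parents in $f'_j$ gives a function in $\mathcal F_2$ that reverses the pair. □

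**Proof of Lemma 2** Rounding and expansion in base 6 recover $E_v$ and all $D^t_v$ from $X_v$. Add the equations of the blocks with weights $6^t$. This writes $X_v$ as a function of its parents plus independent noise, and the summand $E_v$ gives that noise a smooth density. The function is constant on each of finitely many disjoint closed boxes that contain the support, so it has a smooth extension.

By independence of the blocks,

$$\operatorname{Var}(X_l\mid X_{\mathbf S},X_i)=\operatorname{Var}E_l+\sum_t36^t\operatorname{Var}(D^t_l\mid D^t_{\mathbf S},D^t_i).$$

Given $X_{\mathbf S}$, the summands are independent. If block $t$ secures the condition, its summand is nonconstant whenever $D^t_{\mathbf S}=s$, and hence so is the sum. A reversible pair would have constant conditional variance, so the condition holds.

Finally, the bit of a copy block is a function of either endpoint and is independent of all other nodes. This gives minimality. □

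**Proof of Lemma 3** Put $\mu=\log p_N$, and suppose that $p(x\mid y)=e^{\nu(x-g(y))}$ for almost every $y$. The left side is positive and continuous, so we may take $\nu$ continuous.

Both $p_N$ and $p_N'$ are bounded, so $p_Y$ and $\mathbb E[\arctan X\mid Y=y]$ are $C^1$. The latter equals $\Psi(g(y))$ almost everywhere, where $\Psi(s)=\int\arctan(x+s)e^{\nu(x)}dx$ is a $C^1$ diffeomorphism onto $(-\frac\pi2,\frac\pi2)$. We may thus take $g$ to be $C^1$. By continuity, for all $x,y$,

$$\log p_X(x)+\mu(y-\varphi(x))-\log p_Y(y)=\nu(x-g(y)).$$

Since $X$ and $Y$ are dependent, $g'\ne0$ on some open interval $I$. The left side is $C^1$ in $y$, so $\nu$ is $C^1$. Differentiating in $y\in I$ expresses $\nu'$ through $\mu'$ and $\varphi$, so $\nu$ is analytic. Differentiating next in $x$ gives

$$g'(y)\,\nu''(x-g(y))=\varphi'(x)\,\mu''(y-\varphi(x)),\qquad x\in\mathbb R,\ y\in I.\tag{4}$$

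(R1) If $\varphi'(x_0)=0$, then $\nu''$ vanishes on the interval $x_0-g(I)$, hence everywhere. Then $e^\nu$ is not integrable. In the remaining cases we may therefore assume that $\varphi'$ has no zero.

(R2) Here $\mu''$ is integrable and $\varphi$ is monotone. By (4), $\nu''$ is integrable, so $\nu'$ is bounded and $p(x\mid y)$ decays at most exponentially. But $p(x\mid y)$ is at most a multiple of $p_X(x)$.

(R3) and (R4) The right side of (4) is $e^y\eta(x)$, with $\eta=(e^{-\varphi})'$. Taking logarithmic derivatives in $x$ gives $(\nu'''/\nu'')(x-g(y))=(\eta'/\eta)(x)$. Since $g(I)$ is an open interval, both sides are constant. So $\eta$ is a nonzero multiple of $e^{\delta x}$ for some real $\delta$, and $e^{-\varphi}$ is unbounded, which excludes (R3). In case (R4), $\delta=1$. Then $\nu(x)=ax-be^x+\text{const}$, and $e^X$ given $y$ is gamma distributed.

(R5) The function $\ell=\log p(x\mid y)$ satisfies $\partial_x\partial_y\ell+g'\partial_x^2\ell=0$. With $\psi(x)=e^x/(1+e^x)^2$, this reads

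$$bg'\,\psi(x+\log w_0)+c\,(g'+w'/w)\,\psi(x+\log w)=0.$$

Different translates of $\psi$ are not proportional, so $w=w_0$ on $I$. Then $p(\cdot\mid y)$ is constant on $I$, contrary to $g'\ne0$. □

**Proof of Lemma 4** For (E1) and (E2), substitute $t=N/s$ and $t=Nr/s$. The measure $dt/t$ is invariant under scaling. For (E3), note that

$$\omega_c(\zeta,y)(r+s\tau)^{-c}=\zeta y^2\big(r+(r+s\zeta)y\big)^{-c}.$$

Substituting $y=Nr/(r+s\zeta)$ gives $N$ the density $\propto N^2(1+N)^{-c}$ and leaves $r^{2-c}\,\zeta(r+s\zeta)^{-2}$. Now apply (E2) with exponent 2. □
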